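# Constant-Pass Streaming Needs Ω(n log n) Bits to Beat Local Algorithms on Sparse Random CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random constraint satisfaction problems (CSPs) with $n$ variables and $\alpha n$ clauses, for any finite alphabet, any finite family of predicates, and any fixed density $\alpha>0$. We prove that a streaming algorithm with a constant number of passes and $o(n\log n)$ bits of memory asymptotically does no better than local (factor of i.i.d.) algorithms. Its running time is unrestricted, and no stability is assumed. Conversely, $O(n)$ bits suffice to approximate any local algorithm, and $O(n\log n)$ bits suffice to store the instance. The lower bound extends to $T=o(\log n/\log\log n)$ passes and $s$ bits when $T(s+n)=o(n\log n)$. Combined with known limits of local algorithms, it has two consequences for streaming algorithms in this range:

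1. On Boolean Max-CSPs with an even predicate, random signs and large density, they cannot pass the threshold ALG of the associated spin glass.
2. For large $k$, they cannot solve random $k$-SAT at density $5\cdot 2^k\log k/k$. In sparse random graphs of large degree, they find independent sets of at most about half the optimal size.

## 1 Introduction

This paper determines how well a sparse random CSP can be optimized by an algorithm that reads it a few times but cannot store a constant fraction of it. The best such algorithms are local: each variable picks its value from a bounded neighborhood.

Random CSPs often have good assignments that nobody knows how to find efficiently. Most rigorous evidence of hardness comes from the overlap gap property (OGP). Jones, Marwaha, Sandhu and Shi [JMSS22] transferred the branching OGP of Huang and Sellke [HS21] from spin glasses to Max-CSPs. For an even predicate $f$ at large density, they showed that overlap-concentrated algorithms cannot do better than about $\widehat f(\varnothing)+\mathrm{ALG}/\sqrt\alpha$.

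Their work raises two questions. Does the barrier apply to algorithms that are not stable? And what is the barrier at small $\alpha$, where the spin glass approximation is unavailable? The first question matters because an OGP alone does not imply hardness [LS24].

We answer both questions for algorithms limited by memory or communication. These algorithms may hash the input, run Gaussian elimination on stored clauses, or search over all assignments between reading one clause and the next. Changing one clause may change their whole output.

### 1.1 Main results

Let $\Lambda$ be a finitely supported distribution on predicates of arity $k$. Let $\mathrm{LOC}=\mathrm{LOC}(\Lambda,\alpha)$ be the supremum of the limiting values of local algorithms. Definitions are in Section 2.

**Theorem 1.1 (Streaming threshold).** *Fix $\Lambda$, $\alpha>0$ and $\varepsilon>0$.*

1. *There is $c>0$ such that the following holds for all large $n$. If a streaming algorithm makes $T$ passes with $s$ bits of memory, and*
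$$T(s+n)\le c\,n\log n,\qquad T\le c\,\frac{\log n}{\log\log n},$$
*then its output has value above $\mathrm{LOC}+\varepsilon$ with probability at most $\exp(-cn/T^2)$.*
2. *Some streaming algorithm with $O(1)$ passes and $O(n)$ bits reaches value $\mathrm{LOC}-\varepsilon$ with high probability.*

With $O(n\log n)$ bits, one pass suffices to store the instance and optimize it exactly. So for a constant number of passes, the memory bound has the optimal order whenever local algorithms are suboptimal.

Part 1 follows from a communication bound. This bound controls the *profile* of the output, which records how often each letter and each clause pattern occurs. Let $\mathcal P_{\rm loc}$ be the closure of the set of limiting profiles of local algorithms.

**Theorem 1.2 (Protocols have local profiles).** *Fix $\Lambda$, $\alpha>0$, $\varepsilon>0$ and an integer $L>k(k-1)\alpha$. There is $c>0$ such that the following holds for all large $n$. Split the clauses evenly among $L$ players. Suppose they use $R\le c\log n/\log\log n$ rounds and at most $cn\log n$ bits to agree on an assignment. Then its profile is within $\varepsilon$ of $\mathcal P_{\rm loc}$ with probability at least $1-\exp(-cn/R^2)$.*

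Known bounds on local algorithms now become unconditional memory lower bounds. Call a sequence of streaming algorithms *small* if $T(s+n)=o(n\log n)$ and $T=o(\log n/\log\log n)$.

**Corollary 1.3.** *For every small streaming algorithm, each of the following holds with high probability.*

1. *Let $f$ be an even Boolean predicate with random literal signs, let $\varepsilon>0$, and fix $\alpha\ge\alpha_0(f,\varepsilon)$. The output has value at most $\widehat f(\varnothing)+(\mathrm{ALG}+\varepsilon)/\sqrt\alpha$. Here ALG is the extended Parisi value of the mixture $\xi(x)=\sum_{p\ge1}\|f^{=p}\|^2x^p$, as in [JMSS22, Definition 4.3].*
2. *Fix $k$ large enough. On random $k$-SAT at density $5\cdot2^k\log k/k$, the output violates a constant fraction of the clauses.*
3. *Let $\varepsilon>0$ and fix $d\ge d_0(\varepsilon)$. On a random graph of average degree $d$, the output is not an independent set of size $(1+\varepsilon)\frac{\log d}{d}n$ or more.*

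Better solutions exist in these examples. In Part 1, ALG is strictly below the optimal constant if $f$ is nonconstant and has no Fourier weight at degree 2, as for 4XOR [CGPR19, JMSS22]. The formulas in Part 2 are satisfiable [AP04]. The graphs in Part 3 have independent sets of size about $2\frac{\log d}{d}n$ [Fri90].

**Proof idea.** Each player's clauses form mostly small trees, which we call *cells*. After each round we label every variable with a *forecast*: a list of independent samples of the label it will have after the next round. Its final label is its output value.

We show that when another player speaks, the labels in a cell evolve almost independently, each according to its own history. Two facts give this. First, after revealing a few labels, only a polynomially small fraction of tuples of variables remain correlated. Steering a cell into that set costs $\Omega(\log n)$ bits. Second, the next label is just one more sample appended to a long list, so it creates little new correlation. These properties let the cells imitate the protocol on their own, which is a local algorithm.

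Section 2 gives definitions. Section 3 extracts the labels from a protocol, and Section 4 builds the local algorithm. Section 5 proves the main results, and Section 6 discusses their scope. The appendices contain two technical lemmas and the algorithm for Theorem 1.1(2).

### 1.2 Related work

**Overlap gaps.** Limits of local algorithms were proved in [GS14, RV17, CGPR19, BH21]. Related arguments cover low-degree polynomials and shallow circuits [GJW20], overlap-concentrated algorithms [HS21, JMSS22], local quantum algorithms [CLSS22], and online algorithms [GKW25]. Chen, Huang and Marwaha [CHM23] reach ALG by message passing for predicates with no linear part, assuming the extended Parisi functional has a minimizer. Theorems 1.1 and 1.2 use no overlap gap. Corollary 1.3 takes its bounds on local algorithms from this literature.

**Memory lower bounds.** Much work on streaming CSPs concerns estimating the optimal value of worst-case instances in sublinear space [KK19, FMW26, STV26]. Memory bounds for planted problems appear in [DH24, GHPS26]. Our problem is to find an assignment, nothing is planted, and the bound is superlinear.

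**Techniques.** Lemma 3.4 is the standard pinning lemma [Mon08, RT12]. Making players send extra information to regularize their posteriors is an idea from communication complexity [GPW17, GSTW23]. The property we enforce is a form of entropic independence [AJKPV22]. Forecasts are a sampled version of the nested conditional laws of Hoover and Keisler [HK84]. Huang, Sellke and Sun [HSS26] also follow conditional laws of the output, for Lipschitz algorithms. The factorization in Lemma 4.1 resembles the dynamic cavity method [KM11].

**Multi-overlaps.** A forecast records one coordinate of the outputs along a tree of independent continuations of the protocol. For Boolean variables and a fixed tree, its law at a random coordinate is equivalent to the expected multi-overlaps of these outputs. Our proof therefore follows the suggestion in [JMSS22] to use multi-overlaps at small density.

## 2 Preliminaries

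### 2.1 Random CSPs and local algorithms

Fix a finite alphabet $\Sigma$, an arity $k\ge2$, and a finitely supported distribution $\Lambda$ on functions $f:\Sigma^k\to[-1,1]$.

**Definition 2.1 (Random instance).** An instance is a list of $m=\lfloor\alpha n\rfloor$ independent clauses $(f;i_1,\dots,i_k)$, where $f\sim\Lambda$ and the indices are independent and uniform in $[n]$. The *value* of $\sigma\in\Sigma^n$ is the average of $f(\sigma_{i_1},\dots,\sigma_{i_k})$ over the clauses.

Random signs can be included in $\Lambda$, but we do not require them.

**Definition 2.2 (Profile).** The *profile* of $\sigma$ consists of the empirical distribution of $\sigma_i$ over variables and that of $(f,\sigma_{i_1},\dots,\sigma_{i_k})$ over clauses. We compare profiles in the $\ell^1$ norm. The value is a 1-Lipschitz function of the profile.

**Definition 2.3 (Local algorithm).** Give every variable and clause an independent uniform seed in $[0,1]$. A *local algorithm* sets each variable by a measurable, isomorphism-invariant function of its neighborhood of fixed radius in the factor graph. The neighborhood includes predicates, argument positions and seeds. The function does not depend on $n$.

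The instance converges locally to the Poisson hypertree $\mathbb T$. In $\mathbb T$, for each $f$ and each position, a variable has $\mathrm{Pois}(\alpha\Lambda(f))$ child clauses with predicate $f$ in which it occupies that position. The profile of a local algorithm converges in probability to a constant, computed on $\mathbb T$. These constants define $\mathcal P_{\rm loc}$ and $\mathrm{LOC}$.

### 2.2 Streaming and communication

**Definition 2.4 (Streaming algorithm).** A $T$-pass, $s$-bit algorithm reads the clause list $T$ times in order and keeps $s$ bits between clauses. Each update is an arbitrary function of the memory, the current clause, the time, and a free random string. Output letters may be written at any time on a write-only tape.

**Definition 2.5 (Protocol).** The clause list is cut into $L$ consecutive blocks whose sizes differ by at most one. Player $j$ holds block $j$. In round $t=1,\dots,R$, a predetermined player $j(t)$ publishes a message of predetermined length. The message depends on that player's block, the earlier messages and a shared random string. The output is a function of the messages and the random string. We write $B$ for the total number of bits.

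### 2.3 Information theory

Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. Besides the chain rule, data processing and Pinsker's inequality, we use the following.

**Fact 2.6.**

(a) If $Q$ is a product measure, then $\sum_i\mathrm{KL}(P_i\|Q_i)\le\mathrm{KL}(P\|Q)$.

(b) For any event $A$, $P(A)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(A))$.

(c) For laws of a sequence $(\omega_t)$ with conditional kernels $P_t$ and $Q_t$,
$$\mathrm{TV}(P,Q)\le\sum_t\mathbb E_P\,\mathrm{TV}\big(P_t(\cdot\mid\omega_{<t}),Q_t(\cdot\mid\omega_{<t})\big).$$

## 3 Protocols give nearly free label processes

Fix $L$, $\Sigma$ and an integer $r$. In this section, player $j$ has a public partition of $[n]$ into ordered *cells* of size at most $r$. The player's private input is a permutation $\pi_j$ of $[n]$. For a cell $C=(c_1,\dots,c_q)$ of player $j$, put
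$$e_C=(\pi_j(c_1),\dots,\pi_j(c_q)).$$
Write $\pi=(\pi_1,\dots,\pi_L)$, and write $\pi_{-j}$ for all inputs except $\pi_j$. A time $t\in\{0,\dots,R\}$ is a *$j$-round* if $t\ge1$ and $j(t)=j$.

**Definition 3.1 (Free law).** Let $\Omega_0,\dots,\Omega_R$ be countable sets with $\Omega_R=\Sigma$. A *trajectory* is a sequence of labels $\omega=(\omega_0,\dots,\omega_R)\in\prod_t\Omega_t$. Fix a law $\rho$ on trajectories, with kernels $\rho_t(\cdot\mid\omega_{<t})$ chosen arbitrarily on null histories.

A law of $q$ trajectories $(\omega^1,\dots,\omega^q)$ is *$j$-free* if, at every time $t$ that is not a $j$-round, the conditional law of $(\omega_t^1,\dots,\omega_t^q)$ given all earlier labels is $\bigotimes_a\rho_t(\cdot\mid\omega^a_{<t})$.

Marginals and mixtures of $j$-free laws are $j$-free.

**Theorem 3.2.** *Fix $0<\gamma\le1/100$ and let $n$ be large. Let $\sigma$ be the output of a deterministic protocol with $R\le\gamma\log n/\log\log n$ and $B\le\gamma n\log n$. Let $\mu$ be a law of $\pi$ whose relative entropy from the uniform law is at most $h:=\gamma n/R^2$.*

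*Then there are a law $\mu'$ with $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$, a law $\rho$ on trajectories, and laws $P_C,Q_C$ of $|C|$ trajectories for each cell $C$, such that:*

1. *The final labels under $P_C$ are distributed as $\sigma$ restricted to $e_C$, for $\pi\sim\mu'$.*
2. *For each $j$, the $n$ single-trajectory marginals of the laws $P_C$ of player $j$'s cells average to $\rho$.*
3. *$Q_C$ is $j$-free when $C$ belongs to player $j$, and $\sum_C\mathrm{TV}(P_C,Q_C)=O(\sqrt\gamma\,n)$.*

The rest of this section proves the theorem. We take $\pi\sim\mu$. Implied constants depend only on $L$, $r$ and $\Sigma$.

### 3.1 Making the posteriors rigid

For a law $\nu$ of $\pi_j$, let $\nu_C$ be the induced law of $e_C$. Call $\nu$ *rigid* if every law $\nu'$ satisfies
$$\sum_C\mathrm{TV}(\nu'_C,\nu_C)\le\sqrt{2n\,\mathrm{KL}(\nu'\|\nu)},$$
where the sum is over player $j$'s cells. The next lemma is proved in Appendix A.

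**Lemma 3.3.** *The uniform law is rigid. For any law of $\pi_j$, there is a finite-valued $W$, generated from $\pi_j$, such that every conditional law of $\pi_j$ given $W$ is rigid and*
$$I(\pi_j;W)\le\tfrac12\sum_CI(e_C;W).$$

After each original message, the speaker applies the lemma to the current conditional law of their input and also publishes $W$, using private randomness. Later original messages ignore $W$. Let $G_t$ be this extended transcript through round $t$, with $G_0$ empty.

Let $\mathcal D$ be the expected relative entropy of $\mathrm{Law}(\pi\mid G_R)$ from the uniform law on $[n]^{Ln}$. Before any message, this quantity is at most $h+Ln$, because $n^n/n!\le e^n$. The original messages add at most $B$. By Lemma 3.3, the chain rule and Fact 2.6(a), the extra messages add at most $\frac12\sum_CI(e_C;G_R)\le\mathcal D/2$. Therefore
$$\mathcal D\le2(B+h+Ln).\tag{1}$$

A message generated from $\pi_j$ and the transcript, or from $\pi_{-j}$ and the transcript, cannot increase the conditional mutual information between $\pi_j$ and $\pi_{-j}$. Hence, for all $j$ and $t$,
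$$I(\pi_j;\pi_{-j}\mid G_t)\le I(\pi_j;\pi_{-j})\le h.\tag{2}$$

### 3.2 Forecasts

We use the following form of pinning, also proved in Appendix A. Inside conditional expectations of kernels, the indices $e_a$ are held fixed.

**Lemma 3.4 (Pinning).** *Let $K(1),\dots,K(n)$ be random laws on a countable set, and let $G$ be a random variable. Suppose that for each $i$, a sample from $K(i)$ has entropy at most $n^{0.1}$. There is a deterministic list of at most $\sqrt n$ indices with the following property. If $Z$ consists of fresh samples from $K$ at these indices, and $e\in[n]^r$ is independent and uniform, then*
$$\mathbb E\,\mathrm{TV}\Big(\mathbb E\big[\textstyle\bigotimes_aK(e_a)\mid G,Z\big],\ \bigotimes_a\mathbb E[K(e_a)\mid G,Z]\Big)\le rn^{-0.2}.$$

Let $M=\lceil\log^5n\rceil$. A *geometric length* is a random integer $N$ with
$$\Pr[N=l]=\tfrac1M(1-\tfrac1M)^l,\qquad l\ge0.$$
Set $\Omega_R=\Sigma$, and let $\Omega_{t-1}$ be the set of finite lists of elements of $\Omega_t$.

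We define random laws $K_t(i)$ on $\Omega_t$ and *pins* $Z_t$ backwards in time, so that $K_t(i)$ is a function of $(G_t,Z_t)$. Let $Z_R$ be empty, and let $K_R(i)$ be the point mass at $\sigma_i$. For $t=R,\dots,1$:

- Let $Z_{t-1}$ be the samples given by Lemma 3.4 for $K=K_t$ and $G=G_{t-1}$.
- Put $\overline K_t(i)=\mathbb E[K_t(i)\mid G_{t-1},Z_{t-1}]$.
- Let $K_{t-1}(i)$ be the law of a list of independent samples from $\overline K_t(i)$, with an independent geometric length.

The entropy hypothesis of Lemma 3.4 holds at every step. A sample from $K_t(i)$ is an ordered tree whose nodes at depth $R-t$ carry letters of $\Sigma$. Its shape is a Galton–Watson tree with mean offspring $M-1$, cut at that depth. It has at most $M^R$ nodes in expectation, and it has a prefix-free encoding with $O(1)$ bits per node. So its entropy is $O(M^R)\le n^{0.1}$. It follows that
$$H(Z_0,\dots,Z_R)\le Rn^{0.6}\le h.\tag{3}$$

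Let $F_t=(G_t,Z_0,\dots,Z_t)$. The earlier pins are generated from $(G_t,Z_t)$ by fresh randomness. So conditioning on $F_{t-1}$ gives $K_t$ the same law as conditioning on $(G_{t-1},Z_{t-1})$.

For $q\le r$, $e\in[n]^q$ and $t\ge1$, define
$$\delta_t(e)=\mathrm{TV}\Big(\mathbb E\big[\textstyle\bigotimes_aK_t(e_a)\mid F_{t-1}\big],\ \bigotimes_a\overline K_t(e_a)\Big).$$
For a cell $C$ of player $j$, let $p_{C,t}=\mathrm{Law}(e_C\mid F_t)$, and let $u_C$ be uniform on $[n]^{|C|}$. Define
$$D_C=\mathbb E\,\mathrm{KL}(p_{C,R}\|u_C),\qquad
\lambda_C=\mathbb E\,\mathrm{TV}(p_{C,0},u_C)+\sum_{t\ge1:\,j(t)\ne j}\mathbb E\,\mathrm{TV}(p_{C,t},p_{C,t-1}).$$

**Lemma 3.5.** *After conditioning on a suitable value of $Z_0$:*

*(a) $\sum_t\mathbb E\,\delta_t(e)=O(Rn^{-0.2})$ for an independent uniform $e\in[n]^q$ with $q\le r$;*

*(b) $\sum_CD_C=O(\gamma n\log n)$;*

*(c) $\sum_C\lambda_C=O(\sqrt\gamma\,n)$.*

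*Proof.* We first prove the bounds without conditioning. Part (a) for $q=r$ is Lemma 3.4, and smaller $q$ follow by taking marginals. Part (b) follows from (1), (3) and Fact 2.6(a).

For (c), fix $j$ and $t$. If there is a $j$-round at or before $t$, let $t_0$ be the last one, and put $\nu=\mathrm{Law}(\pi_j\mid G_{t_0})$. This law is rigid. The messages in rounds $t_0+1,\dots,t$ are generated from $\pi_{-j}$ and $G_{t_0}$. So by (2) and (3),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\pi_j\mid F_t)\,\|\,\nu\big)=I(\pi_j;F_t\mid G_{t_0})\le2h.$$
If there is no such round, take $\nu$ uniform. The same argument gives the bound $3h$, where the extra $h$ accounts for the initial law of $\pi_j$.

In both cases, rigidity gives $\sum_C\mathbb E\,\mathrm{TV}(p_{C,t},\nu_C)\le\sqrt{6nh}$ over player $j$'s cells. If $t\ge1$ is not a $j$-round, then $t$ and $t-1$ use the same $\nu$. At $t=0$ we have $\mathrm{TV}(\nu_C,u_C)\le r^2/n$. The triangle inequality now gives
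$$\sum_C\lambda_C=O(R\sqrt{nh})=O(\sqrt\gamma\,n).$$

By Markov's inequality, some value of $Z_0$ preserves all three bounds up to a factor of 4. ∎

We condition on this value from now on, and let $\mu'$ be the resulting law of $\pi$. Conditional laws given $F_t$ are unchanged, and $K_0$ is now deterministic.

The *trajectories* of a random tuple $e\in[n]^q$ are obtained by drawing $\omega_t^a\sim K_t(e_a)$, with fresh randomness for every $a$ and $t$. Let $\rho$ be the law of the trajectory of one independent uniform index. Let $P_C$ be the law of the trajectories of $e_C$. Part 1 of Theorem 3.2 holds by the definition of $K_R$. Part 2 holds because $\pi_j$ is a bijection.

### 3.3 Adding one more sample

Fix $q\le r$. Write $V=\rho^{\otimes q}$, and write $V_t$ for its kernel at time $t$. Here $\omega_t$ denotes all $q$ labels at time $t$.

Fix $t\ge1$ and a random tuple $e$. For $l\in\mathbb Z_{\ge0}^q$, the *$l$-record* of $e$ consists of $\omega_{\le t-2}$ and, for each $a$, a list of $l_a$ independent samples from $\overline K_t(e_a)$. Let $\mathbf N$ be a vector of $q$ independent geometric lengths. Then $\omega_{<t}$ is the $\mathbf N$-record.

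Let $\hat\omega_t^a$ be a fresh sample from $\overline K_t(e_a)$. Appending it to the list $\omega^a_{t-1}$ identifies $(\omega_{<t},\hat\omega_t)$ with the $(\mathbf N+\mathbf 1)$-record. The two length vectors satisfy
$$\Pr[\mathbf N+\mathbf 1=l]\le(1-1/M)^{-r}\Pr[\mathbf N=l],\qquad\mathrm{TV}(\mathbf N,\mathbf N+\mathbf 1)\le r/M.\tag{4}$$

Let $V^l$ be the product over $a$ of the law of the $l_a$-record of one independent uniform index. For such an index, $(\omega_{<t},\omega_t)$ and $(\omega_{<t},\hat\omega_t)$ have the same law. Hence, under $V$,
$$\omega_{<t}\sim\mathbb E\,V^{\mathbf N},\qquad\omega_{\le t}\sim\mathbb E\,V^{\mathbf N+\mathbf 1}.\tag{5}$$

**Lemma 3.6.** *The law of the trajectories of an independent uniform $e\in[n]^q$ is within total variation $n^{-0.15}$ of $V$.*

*Proof.* Let $d_t$ be the distance between the two laws of $\omega_{\le t}$. Since $K_0$ is deterministic, $d_0=0$.

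For $t\ge1$, let $U^l$ be the law of the $l$-record of $e$. A record determines $l$, so
$$d_{t-1}=\sum_l\Pr[\mathbf N=l]\,\mathrm{TV}(U^l,V^l).$$
Replacing $\omega_t$ by $\hat\omega_t$ changes the law by at most $\mathbb E\,\delta_t(e)$. By (4) and (5),
$$d_t\le\mathbb E\,\delta_t(e)+\sum_l\Pr[\mathbf N+\mathbf 1=l]\,\mathrm{TV}(U^l,V^l)\le\mathbb E\,\delta_t(e)+(1-1/M)^{-r}d_{t-1}.$$
Since $rR/M\to0$, Lemma 3.5(a) gives $d_R=O(Rn^{-0.2})\le n^{-0.15}$. ∎

### 3.4 Cells are nearly free

**Lemma 3.7.** *For every cell $C$ of player $j$, there is a $j$-free law $Q_C$ with*
$$\mathrm{TV}(P_C,Q_C)\le\lambda_C+O\Big(\frac{D_C+1}{\log n}\Big).$$

*Proof.* Let $e=e_C$ and $q=|C|$.

**Step 1: remove exceptional cases.** For $t\ge1$, define
$$A_t=\{\delta_{t'}(e)\le n^{-0.05}\text{ for all }1\le t'\le t\},$$
$$A'_t=\{P_C(\omega_{\le t'})\le nV(\omega_{\le t'})\text{ for all }t'<t\}.$$
The event $A_t$ is determined by $(F_{t-1},e)$, and $A'_t$ is determined by $\omega_{<t}$.

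The complement of $A'_R$ is a disjoint union of cylinders on which $V<P_C/n$, so it has $V$-measure at most $1/n$. By Lemmas 3.5(a) and 3.6, an independent uniform tuple fails $A_R\cap A'_R$ with probability at most $n^{-0.1}$. The law of $(F_R,e_C,\omega)$ has relative entropy $D_C$ from the corresponding law for a uniform tuple. Fact 2.6(b) gives
$$\Pr[(A_R\cap A'_R)^c]\le\frac{10(D_C+\log2)}{\log n}.\tag{6}$$

**Step 2: replace the next labels by fresh samples.** Fix a time $t\ge1$ that is not a $j$-round. Consider the law of $(e,F_t)$ under which $e$ and $F_t$ are conditionally independent given $F_{t-1}$. It is at distance $\mathbb E\,\mathrm{TV}(p_{C,t},p_{C,t-1})$ from the true law.

Under this modified law, the conditional law of $\omega_t$ given $(F_{t-1},e,\omega_{<t})$ is within $\delta_t(e)$ of that of $\hat\omega_t$. So on $A_t\cap A'_t$, replacing $\omega_t$ by $\hat\omega_t$ changes the law of $\omega_{\le t}$ by at most
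$$\mathbb E\,\mathrm{TV}(p_{C,t},p_{C,t-1})+n^{-0.05}.\tag{7}$$

**Step 3: compare the fresh samples with $V_t$.** Let $P^l$ be the sub-probability law of the $l$-record of $e$ on the event $A_t$. For a record $x$ with length vector $l$, put $y(x)=V^l(x)/P^l(x)$. On $A_t$, define
$$Y=y(\omega_{<t}),\qquad Y'=y(\omega_{<t},\hat\omega_t).$$
These are the same function of the $\mathbf N$-record and of the $(\mathbf N+\mathbf 1)$-record. By (4), their laws on $A_t$ are within $r/M$.

If $Y=0$, then $Y'=0$. Otherwise, (5) gives
$$\frac{Y'}Y=\frac{V_t(\hat\omega_t\mid\omega_{<t})}{\Pr[\hat\omega_t\mid\omega_{<t},A_t]}.$$
Thus $\mathbb E[Y'\mid\omega_{<t},A_t]\le Y$. Also, $\mathbb E[(1-Y'/Y)_+\mid\omega_{<t},A_t]$ equals the total variation distance between the two kernels in this ratio.

Let $g(y)=\log(1/n+\min(y,n))$, and let $g'$ be its right derivative. The function $g$ is concave and nondecreasing, and its range has length at most $3\log n$. The quantity
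$$\Gamma=g(Y)+g'(Y)(Y'-Y)-g(Y')$$
is nonnegative, and
$$\mathbb E[\Gamma;A_t]\le\mathbb E[g(Y)-g(Y');A_t]\le\frac{3r\log n}M.$$

Suppose $1/n\le Y<n$ and $Y'<Y$. Put $z=(Y-Y')/(Y+1/n)$, so that $z\ge\frac12(1-Y'/Y)$. Then
$$\Gamma=-z-\log(1-z)\ge z^2/2\ge\tfrac18(1-Y'/Y)^2.$$
On $A_t\cap A'_t$ we have $Y=V(\omega_{<t})/\Pr[\omega_{<t},A_t]\ge1/n$. Moreover $\mathbb E[Y;A_t]\le1$, so $\Pr[Y\ge n,A_t]\le1/n$. By Cauchy–Schwarz,
$$\mathbb E\big[(1-Y'/Y)_+;A_t\cap A'_t\big]\le\sqrt{\frac{24r\log n}M}+\frac1n=O(\log^{-2}n).\tag{8}$$
Since $A'_t$ depends only on $\omega_{<t}$, this bounds the cost of replacing $\hat\omega_t$ by a draw from $V_t$ on $A_t\cap A'_t$.

**Step 4: construct $Q_C$.** Define a process that starts at $\omega_0$ and copies $\omega_t$ as long as $A_t\cap A'_t$ holds. From the first failure on, it draws from $V_t$ with fresh randomness. Its law $\widetilde P$ differs from $P_C$ by at most (6).

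At a time $t\ge1$ that is not a $j$-round, the expected distance between the kernel of $\widetilde P$ and $V_t$ is at most the sum of (7) and (8). At time 0 it is at most $\mathrm{TV}(p_{C,0},u_C)$.

Let $Q_C$ use the kernels of $\widetilde P$ in $j$-rounds and $V_t$ at all other times. This law is $j$-free. Since $R\le\log n$, Fact 2.6(c) gives $\mathrm{TV}(\widetilde P,Q_C)\le\lambda_C+O(1/\log n)$. ∎

Summing Lemma 3.7 over cells and applying Lemma 3.5 proves Part 3 of Theorem 3.2. ∎

## 4 Free laws are realized by local algorithms

### 4.1 The cells of a random CSP

Fix $L>k(k-1)\alpha$ and an integer $r$. In the factor graph of one block, discard every clause whose component has a cycle or more than $r$ variables. The components of what remains, including isolated variables, are the *cells* of the block.

Cells have finitely many isomorphism types $\kappa$, which we call *shapes*. Number the $|\kappa|$ variables of each shape, and order each cell by an isomorphism to its shape. The expected number of cells of shape $\kappa$ in a block is $(w(\kappa)+o(1))n$, where $w(\kappa)>0$ and $\sum_\kappa|\kappa|w(\kappa)=1$. Changing one clause changes these counts by $O(kr)$. By McDiarmid's inequality, a deviation of order $n$ has probability $e^{-\Omega(n)}$.

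A local algorithm can create the same structure on $\mathbb T$. It uses the seeds to color each clause uniformly from $[L]$. It discards the clauses of monochromatic components with more than $r$ variables. It then orders each cell by a uniformly random isomorphism to its shape.

By independence of the Poisson offspring, the root now lies in a branching tree of cells. The root has one cell of each color. Every other variable has one new cell of each color except the color through which it was reached. Independently for each new cell, the probability that it has shape $\kappa$ and contains its parent variable in position $a$ is $w(\kappa)$.

Monochromatic components have branching number $k(k-1)\alpha/L<1$, so they are almost surely finite. The fraction of discarded clauses therefore tends to 0 as $r\to\infty$.

### 4.2 Exact simulation

Let $(Q_\kappa)$ be a family in which $Q_\kappa$ is a law of $|\kappa|$ trajectories. Its *mean marginal* is
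$$\sum_\kappa\sum_{a\le|\kappa|}w(\kappa)\,Q_\kappa^{(a)},$$
where $Q_\kappa^{(a)}$ is the law of the $a$-th trajectory.

**Lemma 4.1.** *Suppose that for each $j$, the laws $(Q_{j,\kappa})_\kappa$ are $j$-free and have mean marginal $\rho$. Then a local algorithm can attach trajectories to the variables of $\mathbb T$ so that, given the shape $\kappa$ of the root's cell of color $j$ and the root's position in it, the trajectories on that cell have law $Q_{j,\kappa}$.*

*Proof.* At time 0, each variable draws a label from $\rho_0$. In round $t$, each cell of color $j(t)$ draws the next labels of its variables from the kernel of its law $Q_{j(t),\kappa}$, given their histories. All draws use independent parts of the seeds. This is a local algorithm of radius $O(r(R+1))$.

Let $\mathcal S$ be a finite connected collection of cells containing the root. Let $\deg(v)$ be the number of its cells that contain $v$, and let $Q^C$ be the law assigned to cell $C$. We claim that, given the shapes and positions of the cells in $\mathcal S$, the labels through time $t$ have probability
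$$\prod_{C\in\mathcal S}Q^C(\omega^C_{\le t})\ \prod_v\rho(\omega^v_{\le t})^{1-\deg(v)}.\tag{9}$$
We read (9) as 0 if some $\rho(\omega^v_{\le t})$ vanishes. The laws $Q^C$ give no mass to such histories, because their mean marginal is $\rho$.

Formula (9) is preserved when a leaf cell attached at $v$ is removed. Indeed, averaging over its shape and position and summing over its other trajectories replaces its factor by $\rho(\omega^v_{\le t})$.

We prove (9) by induction on $t$. At $t=0$ it equals $\prod_v\rho_0(\omega_0^v)$, as required. For $t\ge1$, put $j=j(t)$. By the previous paragraph, we may enlarge $\mathcal S$ so that it contains the color-$j$ cell of each of its variables.

Now divide (9) at time $t$ by (9) at time $t-1$. By freeness, the cells of other colors contribute $\rho_t(\omega_t^v\mid\omega^v_{<t})^{\deg(v)-1}$ at each $v$. This cancels the contribution of the second product. What remains is the product of the kernels of the color-$j$ cells, which is exactly the algorithm's update.

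Taking $\mathcal S$ to be a single cell proves the lemma. ∎

### 4.3 Repairing the marginals

Theorem 3.2 gives mean marginals that are only close to $\rho$. Errors could grow as they spread through the tree, so we remove them first. The cost does not depend on $R$.

**Lemma 4.2.** *Let $(Q_\kappa)$ be $j$-free with mean marginal $\rho'$. There are $j$-free laws $(Q^*_\kappa)$ with mean marginal exactly $\rho$ such that*
$$\sum_\kappa w(\kappa)\,\mathrm{TV}(Q_\kappa,Q^*_\kappa)\le2\sqrt{\mathrm{TV}(\rho,\rho')}.$$

*Proof.* For a history $x=x_{\le t}$ with $\rho'(x)>0$, put
$$b_t(x)=\min\Big(1,\ \min_{t'\le t}\frac{\rho(x_{\le t'})}{\rho'(x_{\le t'})}\Big).$$
Put $b_t(x)=0$ on other histories. Let $\Delta_t(x)=\rho(x)-\rho'(x)b_t(x)$, which is nonnegative.

Transform an input trajectory $\omega'$ into an output $\omega$ as follows. Draw $U$ uniformly from $[0,1]$. Copy $\omega_t=\omega'_t$ as long as $U\le b_t(\omega'_{\le t})$. From the first failure on, draw $\omega_t$ with probability proportional to $\Delta_t(\omega_{<t},\cdot)$. Let $Q^*_\kappa$ be the result of transforming each trajectory of $Q_\kappa$ independently.

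*Mean marginal.* Let $\omega'\sim\rho'$. We show by induction that $\omega_{\le t}$ has the law given by $\rho$. There is no failure at time 0, since $\rho'$ is $j$-free. The probability of copying a history $x$ through time $t$ is $\rho'(x)b_t(x)$. By induction, the probability that $\omega_{<t}=x_{<t}$ and a failure has occurred by time $t$ is
$$\rho(x_{<t})-\sum_{x_t}\rho'(x)b_t(x)=\sum_{x_t}\Delta_t(x).$$
So the total probability of $x$ is $\rho'(x)b_t(x)+\Delta_t(x)=\rho(x)$.

*Freeness.* Suppose $t\ge1$ is not a $j$-round. The ratio $\rho/\rho'$ does not change at time $t$, so no new failure occurs. Also $\Delta_t(x)=\Delta_{t-1}(x_{<t})\rho_t(x_t\mid x_{<t})$. Condition on the past inputs, the past outputs and the variables $U$. Copying trajectories then move independently by $\rho_t$, because $Q_\kappa$ is $j$-free. Failed trajectories do so by construction. Hence $Q^*_\kappa$ is $j$-free.

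*Distance.* The left side of the claimed bound is at most the failure probability for $\omega'\sim\rho'$, which is $\mathbb E[1-b_R]$. For $0<\theta\le1$, the event $J=\{b_R<1-\theta\}$ is, up to a $\rho'$-null set, a disjoint union of cylinders on which $\rho<(1-\theta)\rho'$. Hence $\theta\rho'(J)\le\mathrm{TV}(\rho,\rho')$, and
$$\mathbb E[1-b_R]\le\theta+\mathrm{TV}(\rho,\rho')/\theta.$$
Optimizing over $\theta$ finishes the proof. ∎

## 5 Implications for algorithmic hardness

### 5.1 Proof of Theorem 1.2

Choose $r$ so that the limiting fraction of discarded clauses is at most $\varepsilon/16$. Implied constants below depend on $\Lambda$, $\alpha$, $L$ and $r$. We will choose a small $\eta>0$ and then a small $c>0$.

Generate block $j$ by sampling a *template* block and renaming its variables by an independent uniform permutation $\pi_j$. This gives the correct distribution. Let $n\,w_j(\kappa)$ be the number of cells of shape $\kappa$ in template $j$. Call the templates *typical* if
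$$\sum_\kappa|\kappa|\,|w_j(\kappa)-w(\kappa)|\le\eta\quad\text{for all }j.$$
This fails with probability at most $e^{-c_0n}$, for some $c_0=c_0(\eta)>0$. We take $\eta<\min_\kappa w(\kappa)$, so every shape occurs in typical templates. We also take $c\le\min(c_0/2,1/200)$.

Suppose the profile is farther than $\varepsilon$ from $\mathcal P_{\rm loc}$ with probability above $\exp(-cn/R^2)$. Cover the set of such profiles by finitely many balls of radius $\varepsilon/4$, centered in that set. By averaging, we can fix the shared random string, typical templates and a center $z$ such that the event
$$\mathcal E=\{\pi:\text{the profile of the output is within }\varepsilon/4\text{ of }z\}$$
has probability at least $\exp(-2cn/R^2)$.

Apply Theorem 3.2 with $\gamma=2c$ and $\mu$ uniform on $\mathcal E$. The law $\mu'$ is supported on $\mathcal E$. So the expected profile $\bar z$ under $\mu'$ is within $\varepsilon/4$ of $z$.

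Let $P_{j,\kappa}$ and $Q_{j,\kappa}$ be the averages of $P_C$ and $Q_C$ over player $j$'s cells of shape $\kappa$. The laws $Q_{j,\kappa}$ are $j$-free, and
$$\sum_{j,\kappa}w(\kappa)\,\mathrm{TV}(P_{j,\kappa},Q_{j,\kappa})=O(\sqrt c+\eta).$$
By Part 2 of Theorem 3.2, the mean marginal of $(Q_{j,\kappa})_\kappa$ is within $O(\sqrt c+\eta)$ of $\rho$. Apply Lemma 4.2 for each $j$, and then Lemma 4.1. We obtain a local algorithm whose cell laws $Q^*_{j,\kappa}$ satisfy
$$\sum_{j,\kappa}w(\kappa)\,\mathrm{TV}(P_{j,\kappa},Q^*_{j,\kappa})=O\big((\sqrt c+\eta)^{1/2}\big).$$
Let this algorithm output the final label of each trajectory.

Apart from discarded clauses, a profile is a linear function of the frequencies of cells with each color, shape and assignment. For $\bar z$, these frequencies are given by $w_j(\kappa)$ and the final labels under $P_{j,\kappa}$. For the local algorithm, they are given by $w(\kappa)$ and the final labels under $Q^*_{j,\kappa}$. On each side, discarded clauses have mass at most $\varepsilon/16+O(\eta)+o(1)$. Therefore
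$$\operatorname{dist}(z,\mathcal P_{\rm loc})\le\frac\varepsilon4+\frac\varepsilon8+O\big((\sqrt c+\eta)^{1/2}\big)+o(1).$$
For small enough $\eta$ and $c$ and large $n$, this is less than $\varepsilon$. That contradicts the choice of $z$. ∎

### 5.2 Proof of Theorem 1.1

Fix $L>k(k-1)\alpha$. The players simulate the streaming algorithm block by block. After each block, the player publishes the memory state and the output letters written during that block. This takes $R=LT$ rounds and $O(T(s+n))$ bits. Part 1 follows from Theorem 1.2 after decreasing $c$, since the value is 1-Lipschitz in the profile. Part 2 is proved in Appendix B. ∎

### 5.3 Proof of Corollary 1.3

A small algorithm satisfies the hypotheses of Theorem 1.1(1) for every fixed accuracy, once $n$ is large.

*Part 1.* For even $f$ and $\alpha\ge\alpha_0(f,\varepsilon)$, overlap-concentrated algorithms have value at most $\widehat f(\varnothing)+(\mathrm{ALG}+\varepsilon/2)/\sqrt\alpha$ with high probability [JMSS22, Corollary 6.10]. Local algorithms belong to this class [CLSS22]. So the same number bounds $\mathrm{LOC}$. Apply Theorem 1.1 with accuracy $\varepsilon/(2\sqrt\alpha)$.

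*Part 2.* Bresler and Huang [BH21] prove the following for every constant $\beta$ above a threshold $\approx4.911$ and all large $k$. At density $\beta2^k\log k/k$, there is $\nu>0$, independent of the radius, such that every local algorithm violates at least a $\nu$ fraction of clauses with high probability. Take $\beta=5$, so that $\mathrm{LOC}\le1-\nu$. Apply Theorem 1.1 with accuracy $\nu/2$.

*Part 3.* Take $k=2$, $\Sigma=\{0,1\}$ and $\alpha=d/2$. Rahman and Virág [RV17] prove that factor of i.i.d. independent sets on the Poisson tree of mean degree $d$ have density at most $(1+o_d(1))\log d/d$. Our edge seeds and edge orientations can be generated locally from vertex seeds, so their bound applies.

Suppose an independent set of density $x$ has profile within $\theta$ of $\mathcal P_{\rm loc}$. Then some local algorithm selects a set of density at least $x-2\theta$ that contains at most a $2\theta$ fraction of the edges. Removing both endpoints of these edges is a local operation. It leaves an independent set of density at least $x-2\theta-2d\theta$.

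For large $d$ and small enough $\theta=\theta(d,\varepsilon)$, this forces $x<(1+\varepsilon)\log d/d$. Apply Theorem 1.2 with accuracy $\theta$ to the protocol of Section 5.2. ∎

## 6 Discussion

At every fixed density, small streaming algorithms and local algorithms have the same optimal value. Any further bound on LOC, for example at large density for odd predicates, will give the same bound for small streaming algorithms.

Our results do not constrain polynomial-time algorithms that store the whole instance. They also leave three questions open.

**Rounds.** Does Theorem 1.2 hold with no limit on the number of rounds? Our limit comes from the size $M^R$ of a forecast.

**Passes.** With $O(n)$ bits per round, the players can publish the whole instance in $O(\log n)$ rounds. A streaming bound for many more passes would therefore need a different reduction.

**Quantum memory.** Does Theorem 1.1 hold for $o(n\log n)$ qubits? Our proof conditions on a classical transcript.

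## Appendix A. Rigidity and pinning

**Proof of Lemma 3.3.** For the uniform law $\nu$, we use Maurey's martingale argument [Mau79]. Let $\Phi=\sum_C\phi_C(e_C)$ with $0\le\phi_C\le1$. A transposition changes $\Phi$ by at most 2. So when the permutation is exposed one value at a time, each martingale increment lies in an interval of length 2. Hoeffding's lemma gives
$$\log\mathbb E_\nu e^{\theta(\Phi-\mathbb E_\nu\Phi)}\le n\theta^2/2.$$
By the variational formula for relative entropy,
$$\mathbb E_{\nu'}\Phi-\mathbb E_\nu\Phi\le\inf_{\theta>0}\Big(\frac{\mathrm{KL}(\nu'\|\nu)}\theta+\frac{n\theta}2\Big)=\sqrt{2n\,\mathrm{KL}(\nu'\|\nu)}.$$
Maximizing over the functions $\phi_C$ shows that $\nu$ is rigid.

For the second claim, define the continuous function
$$\psi(\nu)=2H(\nu)-\sum_CH(\nu_C).$$
Among all ways to write the given law as a finite mixture $\sum_wp_w\nu^w$ with $p_w>0$, choose one that maximizes $\sum_wp_w\psi(\nu^w)$. A maximizer exists by compactness and Carathéodory's theorem. Let $W$ be the mixture index, sampled from its conditional law given $\pi_j$. Comparison with the trivial mixture gives
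$$\sum_CI(e_C;W)-2I(\pi_j;W)\ge0.$$

Fix a component $\nu=\nu^w$. By maximality, any further splitting of $\nu$, with index $W'$, satisfies $\sum_CI(e_C;W')\le2I(\pi_j;W')$.

Let $\nu'$ have support inside that of $\nu$, since otherwise the rigidity inequality is trivial. For small $\theta>0$, write $\nu=\theta\nu'+(1-\theta)\nu''$. For this splitting,
$$I(\pi_j;W')=\theta\,\mathrm{KL}(\nu'\|\nu)+O(\theta^2),$$
and the same expansion holds for each $e_C$. Letting $\theta\to0$ gives
$$\sum_C\mathrm{KL}(\nu'_C\|\nu_C)\le2\,\mathrm{KL}(\nu'\|\nu).$$
There are at most $n$ cells, so Pinsker's inequality and Cauchy–Schwarz show that $\nu$ is rigid. ∎

**Proof of Lemma 3.4.** Let $\iota=(\iota_1,\iota_2,\dots)$ be independent uniform indices, and let $\zeta_l$ be a fresh sample from $K(\iota_l)$. Put
$$h_l=H(\zeta_{l+1}\mid G,\iota,\zeta_1,\dots,\zeta_l).$$
By exchangeability, $h_l$ is nonincreasing. Also $h_0\le n^{0.1}$.

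Condition on $G$, $\iota$ and the first $l$ samples. The expected relative entropy between the joint law of the next $r$ samples and the product of their marginals is
$$rh_l-\sum_{a=0}^{r-1}h_{l+a}\le r(h_l-h_{l+r}).$$
Summed over $0\le l\le\sqrt n$, the right side is at most $r^2h_0$. So for some such $l$ it is at most $r^2n^{-0.4}$. Fix values of $\iota_1,\dots,\iota_l$ that preserve this bound. Pinsker's and Jensen's inequalities finish the proof. ∎

## Appendix B. Local algorithms need only linear memory

**Proof of Theorem 1.1(2).** Choose a local algorithm with limiting value at least $\mathrm{LOC}-\varepsilon/3$. We may approximate its rule by one that reads finitely many digits of each seed and returns a default letter whenever it meets a variable of degree above a constant $d_{\max}$. The approximation changes the root's output on $\mathbb T$ with arbitrarily small probability. Since the degree is integrable, we can make the loss in value at most $\varepsilon/3$.

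There are now finitely many types of seeded rooted trees of each depth, if variables of degree above $d_{\max}$ are replaced by an overflow symbol. After pass $l$, the streaming algorithm stores the truncated seeds and the following data:

- For each clause and each of its $k$ positions, the type of the depth-$l$ nonbacktracking tree seen through that clause from the variable in that position.
- For each variable, the multiset of these types over its clauses, or the overflow symbol.

In pass $l+1$, when a clause arrives, the algorithm looks up the multisets of its variables. Omitting the clause's own entry from each gives the depth-$l$ trees leading away from the clause. These determine the clause's new entries, which are added to the variables' new multisets.

Clause records are indexed by position in the stream, so no variable names are stored. The memory is $O(n+m)=O(n)$ bits. After a constant number of passes, the algorithm can evaluate the rule at every variable whose neighborhood is a tree. With high probability, only $o(n)$ clauses touch the remaining variables. The value is therefore at least $\mathrm{LOC}-\varepsilon$ with high probability. ∎
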